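# THE PROJECTED PRP METHOD WITH EXACT LINE SEARCH: CYCLING ON CONVEX QUADRATICS AND A SHARP TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Zhou's projected PRP iteration when the stepsize globally minimizes the objective along the projection arc. We show that it can fail on a strictly convex quadratic program over a box, and that PRP+ can fail as well. Truncating the PRP coefficient to the interval between zero and the Fletcher–Reeves coefficient restores global convergence on every closed convex set. This holds for continuously differentiable objectives with a bounded level set, provided that the objective is convex or the search interval is bounded. Neither end of the truncation interval can be moved outward by a fixed multiple of the Fletcher–Reeves coefficient.

**Key words:** *PRP, projection arc, exact line search, global convergence, counterexample*

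**Mathematics Subject Classification:** *90C30, 90C20, 65K05*

## 1 Introduction

With exact line search, the Polak–Ribière–Polyak (PRP) method terminates on strictly convex quadratics and converges on smooth strongly convex functions [9]. Powell [11] showed that it can cycle on a nonconvex function. One remedy is the PRP+ coefficient $\max\{\beta_k^{PRP},0\}$, analyzed in [4]. Another is to confine the coefficient to $[0,\beta_k^{FR}]$, where $\beta_k^{FR}$ is the Fletcher–Reeves coefficient [7, 13]. Gilbert and Nocedal [4] enlarged this interval to $[-\beta_k^{FR},\beta_k^{FR}]$, and showed by a nonconvex example that the bound cannot be multiplied by a constant greater than one. All these results concern unconstrained problems.

Zhou [15] carried the PRP recursion over to a closed convex set by projecting the trial points, and proved global convergence under a special non-descent line search. We ask whether the original convergence theorem survives this extension. *Does the projected PRP iteration converge on strongly convex problems when the line search is exact?*

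Exact search along the projection arc has been analyzed for the projected gradient method [5, 14]. Projected and proximal methods with conjugate gradient or momentum directions usually rely on active sets or on safeguards that enforce descent [3, 6, 8, 12]. We know of no earlier treatment of the unmodified recursion with exact search.

The answer is no, already for a strictly convex quadratic on a box in $R^{16}$. In our examples every search has a unique global minimizer and strictly decreases the objective. We also prove that truncation to $[0,\beta_k^{FR}]$ gives convergence without any descent test, if the level set is bounded and either the objective is convex or the search interval is bounded. This interval is maximal at both ends. In particular, neither PRP+ nor the Gilbert–Nocedal truncation survives projection.

Section 2 states the method and two lemmas. Section 3 proves the convergence theorem, and Section 4 constructs the counterexamples.

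## 2 The Projected PRP Method with Exact Line Search

Consider the problem $\min_{x\in\Omega}f(x)$, where $\Omega\subseteq R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is continuously differentiable. Let $P_\Omega$ be the Euclidean projection, and write
$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad r_k=P_\Omega(x_k-g_k)-x_k .$$
Then $\|r_k\|\le\|g_k\|$, and $x_k$ is stationary exactly when $r_k=0$. The directions are
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{2.1}$$
and the two classical coefficients are
$$\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$
The projection arc is $x_k(\alpha)=P_\Omega(x_k+\alpha d_k)$.

**Algorithm 1.**

**Step 0.** Fix $x_0\in\Omega$, $\sigma\in(0,\infty]$, and tolerances $\eta_k\ge0$ with finite sum $\eta$. Put $I=[0,\sigma]\cap R$ and $k=0$.

**Step 1.** Terminate if $r_k=0$.

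**Step 2.** Form $d_k$ from (2.1) with the chosen coefficient $\beta_k$.

**Step 3.** Find $\alpha_k\in I$ with
$$f(x_k(\alpha_k))\le\inf_{\alpha\in I}f(x_k(\alpha))+\eta_k.\tag{2.2}$$

**Step 4.** Put $x_{k+1}=x_k(\alpha_k)$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** For $\beta_k=\beta_k^{PRP}$, only the stepsize rule differs from the method of [15]. The search is exact when all $\eta_k=0$. Positive tolerances also cover searches in which the infimum is not attained.

The next lemma is standard. Inequality (2.4) is a property of Yosida approximations [1], and it implies the monotonicity of $\|p(\alpha)\|$ used in [2, 15].

**Lemma 2.2.** *Let $x\in\Omega$, $d\in R^n$, $x(\alpha)=P_\Omega(x+\alpha d)$ and $p(\alpha)=(x(\alpha)-x)/\alpha$ for $\alpha>0$. Then*
$$(d-p(\alpha))^T(z-x(\alpha))\le0\qquad(z\in\Omega),\tag{2.3}$$
$$p(t)^Tp(\alpha)\ge\|p(\alpha)\|^2\qquad(0<t\le\alpha).\tag{2.4}$$

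*Proof.* Inequality (2.3) is the variational characterization of the projection. Let $t<\alpha$, $v=p(t)$ and $p=p(\alpha)$. Apply (2.3) at $t$ with $z=x(\alpha)$ and at $\alpha$ with $z=x(t)$. Adding the two inequalities gives
$$0\ge(p-v)^T(\alpha p-tv)=(\alpha-t)(p-v)^Tp+t\|p-v\|^2,$$
which implies (2.4). □

Put $p_k=s_k/\alpha_k$, with $p_k=0$ if $\alpha_k=0$, and define
$$u_k=\beta_kp_{k-1}.$$
When $\beta_k\ge0$, the vector $u_k$ is the only part of $\beta_kd_{k-1}$ that can spoil descent along the arc.

**Lemma 2.3.** *Let $k\ge1$ and $0\le\beta_k\le|\beta_k^{PRP}|$. Then*
$$d_k^T(z-x_k)\le(u_k-g_k)^T(z-x_k)\qquad(z\in\Omega).\tag{2.5}$$
*Moreover, for every $t>0$ the vector $v=(x_k(t)-x_k)/t$ satisfies*
$$\|v\|^2\le(u_k-g_k)^Tv.\tag{2.6}$$

*Proof.* If $\alpha_{k-1}=0$, then $\beta_k=0$ and (2.5) is an equality. Otherwise (2.3) gives $d_{k-1}^T(z-x_k)\le p_{k-1}^T(z-x_k)$, and multiplying by $\beta_k$ yields (2.5). Next, (2.3) with $z=x_k$ gives $\|v\|^2\le d_k^Tv$. Combining this with (2.5) for $z=x_k(t)$ proves (2.6). □

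## 3 Global Convergence

**Assumption 1.**

(i) The set $\Omega_1=\{x\in\Omega: f(x)\le f(x_0)+\eta\}$ is bounded.

(ii) For all $k\ge1$, $\ 0\le\beta_k\le\min\{|\beta_k^{PRP}|,\beta_k^{FR}\}$.

Part (ii) includes the Hu–Storey coefficient $\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}$ of [7]. We do not assume that the gradient is Lipschitz continuous.

**Theorem 3.1.** *Suppose that Assumption 1 holds and Algorithm 1 does not terminate. If $\sigma<\infty$ or $f$ is convex, then*
$$\liminf_{k\to\infty}\|r_k\|=0.\tag{3.1}$$
*If $f$ is convex, then also $f(x_k)\to\min_\Omega f$.*

*Proof.* Put $\Delta_k=f(x_k)-f(x_{k+1})+\eta_k$. By (2.2), $\Delta_k\ge0$, all iterates lie in $\Omega_1$, and
$$f(x_k(t))\ge f(x_k)-\Delta_k\qquad(t\in I).\tag{3.2}$$
Hence $\sum\Delta_k<\infty$ and $f(x_k)$ converges. The last assertion therefore follows from (3.1).

Suppose that (3.1) fails. Then $\|g_k\|\ge\|r_k\|\ge\tau>0$ for all $k$. Let $D$ be the diameter of $\Omega_1$. On a ball containing all points within distance one of $\Omega_1$, let $M$ bound $\|\nabla f\|$, and let $\omega$ be a nondecreasing modulus of continuity of $\nabla f$. The ratios $\theta_k=\beta_k/\beta_k^{FR}$ satisfy
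$$0\le\theta_{k+1}\le\min\{1,\ \omega(\|s_k\|)/\tau\}.\tag{3.3}$$

Choose $\epsilon_k\in(0,1]$ with $\epsilon_k\to0$ and $\Delta_k/\epsilon_k\to0$, and put $\xi_k=\Delta_k/\epsilon_k+\omega(\epsilon_k)$. Then $\xi_k\to0$. A hat will denote normalization to unit length.

Suppose that $t\in I$ satisfies $\|x_k(t)-x_k\|=\epsilon_k$, and let $v=(x_k(t)-x_k)/t$. By (3.2) and the mean value theorem, $-g_k^T\hat v\le\xi_k$. Thus (2.6) gives
$$\|v\|\le u_k^T\hat v+\xi_k.\tag{3.4}$$

**We first show that $u_k\to0$.** Put $c_k=(1+\hat s_{k-1}^T\hat s_k)/2$, with $c_k=0$ if either step vanishes. Put $\xi_k'=\xi_k$ if $\|s_k\|\ge\epsilon_k$, and $\xi'_k=M$ otherwise. We claim that
$$\|p_k\|\le c_k\|u_k\|+\xi_k'.\tag{3.5}$$
We may assume $s_k\ne0$. If $\|s_k\|\ge\epsilon_k$, choose $t\le\alpha_k$ as in (3.4). Otherwise take $t=\alpha_k$ and use (2.6). In both cases $\|v\|\le u_k^T\hat v+\xi_k'$. By (2.4), $\hat v^T\hat s_k>0$ and
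$$\|p_k\|\le\|v\|\,\hat v^T\hat s_k\le(u_k^T\hat v)(\hat s_k^T\hat v)+\xi_k'.$$
If $u_k=0$, this proves (3.5). Otherwise $u_k=\|u_k\|\hat s_{k-1}$, and (3.5) follows from
$$(\hat s_{k-1}^T\hat v)(\hat s_k^T\hat v)\le\tfrac14\|\hat s_{k-1}+\hat s_k\|^2=c_k.$$

Let $a_k=\|u_k\|/\|g_k\|^2$. Since $a_{k+1}=\theta_{k+1}\|p_k\|/\|g_k\|^2$, we obtain
$$a_{k+1}\le\theta_{k+1}c_k\,a_k+\theta_{k+1}\xi_k'/\tau^2.\tag{3.6}$$
The last term tends to zero, because (3.3) gives $\theta_{k+1}\xi'_k\le\max\{\xi_k,M\omega(\epsilon_k)/\tau\}$.

We now use an idea from the analysis of PRP+ in [4]: a bounded sequence cannot make many consecutive long steps in nearly the same direction. Choose $\ell>0$ with $\omega(\ell)\le\tau/2$, and an integer $N>2D/\ell$. Suppose that
$$\theta_{k+1}c_k>1-\frac1{4N^2}\qquad(k=j,\dots,j+N-1).$$
For these $k$, (3.3) gives $\|s_k\|>\ell$, and $\|\hat s_k-\hat s_{k-1}\|^2=4(1-c_k)<N^{-2}$. Hence $\|\hat s_k-\hat s_j\|<1$ and $\hat s_j^T\hat s_k>1/2$. It follows that $\hat s_j^T(x_{j+N}-x_j)>N\ell/2>D$, which is impossible.

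All factors $\theta_{k+1}c_k$ lie in $[0,1]$, so (3.6) now gives $a_{j+N}\le(1-\frac1{4N^2})a_j+o(1)$. Therefore $a_k\to0$ and $u_k\to0$.

**(i) The case $\sigma<\infty$.** We have $\beta_k\|s_{k-1}\|\le\sigma\|u_k\|\to0$ and $\beta_k\le M\omega(\|s_{k-1}\|)/\tau^2$. Together these imply $\beta_k\to0$. By (2.1), $d_k$ is bounded and $d_k+g_k\to0$.

Let $\bar x$ be an accumulation point, and define $p(t)$ as in Lemma 2.2 with $x=\bar x$ and $d=-\nabla f(\bar x)$. Passing to the limit in (3.2) gives $f(\bar x+tp(t))\ge f(\bar x)$ for $0<t\le\sigma$. For $t\le1$, however, Lemma 2.2 gives
$$\nabla f(\bar x)^Tp(t)\le-\|p(t)\|^2\le-\|p(1)\|^2\le-\tau^2 .$$
Since $\|p(t)\|\le M$, we get $f(\bar x+tp(t))\le f(\bar x)-t\tau^2+o(t)$, a contradiction.

**(ii) The case $\sigma=\infty$ with $f$ convex.** Put $\delta_k=\max_{z\in\Omega_1}d_k^T(z-x_k)\ge0$. If the arc reaches distance $\epsilon_k$ from $x_k$, choose $t$ as in (3.4). Otherwise take $t=1$. In both cases $\|x_k(t)-x_k\|\le\epsilon_k$, and $v_k=(x_k(t)-x_k)/t$ satisfies
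$$\|v_k\|\le\max\{\|u_k\|+\xi_k,\ \epsilon_k\}\to0 .$$
Estimating $d_k^T(z-x_k(t))$ by (2.3) and $d_k^T(x_k(t)-x_k)$ by (2.5), we get
$$\delta_k\le(D+1)\|v_k\|+(\|u_k\|+M)\epsilon_k\to0 .$$

Let $x^*\in\Omega_1$ minimize $f$ on $\Omega$. The closure of $\{x_k\}$ is compact and contains no stationary point. Hence there is $\gamma>0$ with $g_k^T(x_k-x^*)\ge f(x_k)-f(x^*)\ge\gamma$ for all $k$. Put $b_k=d_k^T(x^*-x_k)/\|g_k\|^2$. By (2.1),
$$b_k=\frac{g_k^T(x_k-x^*)}{\|g_k\|^2}+\theta_k\Big(b_{k-1}-\frac{d_{k-1}^Ts_{k-1}}{\|g_{k-1}\|^2}\Big)\ge\frac{\gamma}{M^2}+\min\{b_{k-1},0\}-\frac{\delta_{k-1}}{\tau^2}.$$
For large $k$ this gives $b_k\ge\min\{b_{k-1},0\}+\gamma/(2M^2)$, so eventually $b_k\ge\gamma/(2M^2)$. But $b_k\le\delta_k/\tau^2\to0$, a contradiction. □

## 4 Counterexamples

A *box* means a product of bounded closed intervals of positive length.

**Theorem 4.1.** *Let $\nu>0$ and $\sigma\in(0,\infty]$, and let $J$ be either $(-\nu,1)$ or $(1,1+\nu)$. There exist a strictly convex quadratic $f$, a box $\Omega$ and $x_0\in\Omega$ for which Algorithm 1, with $\beta_k=\beta_k^{PRP}$ and $\eta_k=0$, has the following properties.*

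(a) *Every search has a unique minimizer $\alpha_k$, and $f(x_{k+1})<f(x_k)$.*

(b) *$\beta_k^{PRP}/\beta_k^{FR}\in J$ for all $k\ge1$.*

(c) *$\inf_k\|r_k\|>0$.*

*For $J=(-\nu,1)$ one can take $n=16$, with exactly three accumulation points.*

We first reduce the theorem to finding suitable periodic data. Let $X\subset R^{\bar n}$ be a box and $m\ge3$. Let $\bar x_k\in X$, $\bar d_k\in R^{\bar n}$, $\alpha_k>0$ and $\beta_k\in R$ be $m$-periodic sequences with $\beta_1>0$. Let $\mathcal A$ be the affine hull of the $\bar x_k$, and put
$$\bar g_k=\beta_k\bar d_{k-1}-\bar d_k,\qquad \gamma_k(t)=P_X(\bar x_k+t\alpha_k\bar d_k),\qquad V_{kl}=\bar g_k^T(\bar x_k-\bar x_l).$$
The unit vectors of $R^m$ are denoted by $e_k$, with indices modulo $m$.

A sequence $(v_k)_{k\ge0}$ in an inner product space *fits* if
$$\langle v_k,v_k-v_{k-1}\rangle=\beta_k\|v_{k-1}\|^2\qquad(k\ge1).$$
Scalar multiples and direct sums of fitting sequences fit.

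A real sequence $(a_k)_{k\ge0}$ is *binding* if, for every $(a_k')$ sufficiently close to it in the supremum norm, the recursion
$$\zeta_0=a_0',\qquad\zeta_k=a_k'+\beta_k\zeta_{k-1}\tag{4.1}$$
has only nonnegative terms. If $a_k'$ is a component of $g_k$, then $-\zeta_k$ is the same component of $d_k$. The corresponding variable therefore never leaves its lower bound once it is there.

**Definition 4.2.** The data form an *admissible cycle* if $\gamma_k(1)=\bar x_{k+1}$ and the following conditions hold for all $k$.

(C1) The $m\times m$ matrix $V$ is symmetric, and $c^TVc<0$ whenever $c\neq0$ and $\sum c_i=0$.

(C2) $\bar g_k^T\gamma_k'(0+)>0$ and $\bar g_{k+1}^T\gamma_k'(1-)<0<\bar g_{k+1}^T\gamma_k'(1+)$.

(C3) $\gamma_k(t)\notin\mathcal A$ for $t>0$, $t\ne1$.

(C4) There are $\lambda>0$ and $m$-periodic numbers $\mu_k$ with $0<|\mu_k|<1$ such that
$$\beta_k=\mu_k(\mu_k-1),\qquad\frac{1-\mu_{k+1}}{\alpha_k}+\frac{(1-\mu_k)^2}{\alpha_{k-1}}=\lambda .$$

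(C5) Some $m$-periodic fitting sequence has $m$ linearly independent terms.

(C6) The constant sequence $1$ is binding. There is also an $m$-periodic fitting sequence of nonzero vectors $h_k\in R^\ell$ whose coordinate sequences are all binding.

**Lemma 4.3.** *An admissible cycle yields a strictly convex quadratic on a box of dimension $\bar n+m+\ell+4$, and an initial point, for which (a) and (c) hold with $\sigma=\infty$. The run has stepsizes $\alpha_k$ and exactly $m$ accumulation points. Its ratios $\beta_k^{PRP}/\beta_k^{FR}$ can be made arbitrarily close to $\beta_k\|h_{k-1}\|^2/\|h_k\|^2$, uniformly in $k\ge1$.*

*Proof.* **Step 1: interpolating the cycle.** If $\sum c_k=0$, then $c^TVc=-(\sum c_k\bar g_k)^T(\sum c_k\bar x_k)$. So (C1) makes $\bar x_0,\dots,\bar x_{m-1}$ affinely independent. Let $\pi$ be the orthogonal projection onto $\mathcal A$, and let $q(x)\in R^m$ be the barycentric coordinates of $\pi(x)$. Define
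$$f_1(x)=-\tfrac12q(x)^TVq(x)+\Big(\sum_kq_k(x)\bar g_k\Big)^T(x-\pi(x))+K\|x-\pi(x)\|^2 .$$
Then $f_1(\bar x_k)=0$. Differentiating along $\bar x_l-\bar x_k$ and along the normals to $\mathcal A$ gives $\nabla f_1(\bar x_k)=\bar g_k$. By (C1), $f_1$ is strictly convex on $\mathcal A$, and hence on $R^{\bar n}$ for large $K$.

For large $K$ there is also $c>0$ such that
$$f_1(\gamma_k(t))\ge c\min\{t,|t-1|,1\}\qquad(t\ge0,\ \text{all }k).\tag{4.2}$$
Indeed, (C2) gives this near $t=0$ and $t=1$ when $K=0$, and increasing $K$ preserves it. The arcs are continuous and eventually constant. By (C3), their remaining parts are at positive distance from $\mathcal A$, so a large $K$ gives (4.2) there too.

**Step 2: making the decrease strict.** Add a variable $y\in[-1,1]$, and put $f_2(x,y)=f_1(x)+\lambda y^2/2$. Choose $0<y_0<\min\{1,c/(2\lambda)\}$ and set
$$y_k=\mu_ky_{k-1},\qquad v_k=(\bar x_k,y_k),\qquad\tilde d_k=\big(\bar d_k,\ (y_{k+1}-y_k)/\alpha_k\big).$$
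By (C4), $(y_k)$ fits and $\tilde d_k=-\nabla f_2(v_k)+\beta_k\tilde d_{k-1}$ for $k\ge1$.

At the projection of $v_k+t\alpha_k\tilde d_k$, the value of $f_2$ is $f_1(\gamma_k(t))+\psi_k(t)$, where $\psi_k$ is the contribution of $y$. The function $\psi_k$ is nonnegative, has Lipschitz constant at most $2\lambda y_0<c$, and satisfies $\psi_k(1)<\psi_k(0)<c$. Considering in turn the three terms of the minimum in (4.2), we obtain
$$f_1(\gamma_k(t))+\psi_k(t)>\psi_k(1)\qquad(t\ge0,\ t\ne1).$$
Thus $t=1$ is the unique minimizer on every arc, and it leads to $v_{k+1}$.

**Step 3: starting with the negative gradient.** Put $a=-\tilde d_0-\nabla f_2(v_0)$. Add a variable $w\in[0,E]$ and define
$$f_3(v,w)=f_2(v)+\frac wE\,a^T(v-v_0)+\frac{E}{\alpha_0}w+\frac{(w-E)^2}{2E}.$$
The Schur complement of $\nabla^2f_2$ in $\nabla^2f_3$ is $1/E-O(E^{-2})$. Also $\partial_wf_3=E/\alpha_0+O(1)$ uniformly on the box as $E\to\infty$. So for large $E$, $f_3$ is strictly convex and increases with $w$ on the box.

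Set $w_0=E$ and $w_k=0$ for $k\ge1$. Then $-\nabla f_3(v_0,w_0)=(\tilde d_0,-E/\alpha_0)$. On the first arc $w$ reaches zero at $t=1$, so $t=1$ is still the unique minimizer. For $k\ge1$ we have $\nabla_vf_3(v_k,0)=\nabla f_2(v_k)$. Since the constant sequence is binding, $w$ stays zero on all later arcs when $E$ is large. Hence Algorithm 1, applied to $f_3$ with the prescribed coefficients $\beta_k$, generates $(v_k,w_k)$.

**Step 4: making $\beta_k$ the PRP coefficient.** Define the affine map $\chi(x,y,w)=(q(x),y,w/E)$. Its values at the iterates are $\chi_k=(e_k,y_k,w_k/E)\in R^{m+2}$. Both $(v_k,w_k)$ and the constant $1$ are fixed linear functions of $\chi_k$. So there are matrices $L$ and $B$ with
$$\nabla f_3(v_k,w_k)=L\chi_k,\qquad h_k=B\chi_k\qquad(k\ge0).$$

There is an inner product on $R^{m+2}$ for which $(\chi_k)$ fits. On $R^{m+1}\times\{0\}$, use the matrix $\operatorname{diag}(\Gamma,1)$, where $\Gamma$ is the Gram matrix of the sequence in (C5). This gives the fitting identity for $k\ge2$. To get it for $k=1$, declare $\chi_0$ orthogonal to this hyperplane, with squared length $\langle\chi_1,\chi_1\rangle/\beta_1>0$.

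Let $Q$ be the matrix of this inner product, scaled so that $Q\succeq L^TL$, and put $Z=(Q-L^TL)^{1/2}$. Then $(L\chi_k,Z\chi_k)$ fits for the Euclidean inner product.

Let $U$ be an orthogonal matrix of order $\ell+m+2$ whose first $\ell$ columns are nonnegative, with supports that partition the row indices. For $z\in[0,1]^{\ell+m+2}$ define
$$f(v,w,z)=f_3(v,w)+z^TU\begin{pmatrix}\Lambda B\chi(v,w)\\ Z\chi(v,w)\end{pmatrix}+K'\|z\|^2 .$$
For each $\Lambda>0$, a large $K'$ makes $f$ strictly convex. At $x_k=(v_k,w_k,0)$ the gradient is
$$g_k=\big(L\chi_k,\ U(\Lambda h_k,Z\chi_k)\big).$$
This sequence fits, so $\beta_k^{PRP}=\beta_k$.

As $\Lambda\to\infty$, each $z$-component of $g_k/\Lambda$ converges, uniformly in $k$, to a positive multiple of a coordinate of $h_k$. By (C6), $z$ stays zero on all arcs when $\Lambda$ is large. Thus the $x_k$ are the PRP iterates, and (a) holds. Also $\|g_k\|/\Lambda\to\|h_k\|$ uniformly, which proves the assertion on the ratios.

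The accumulation points are the $m$ distinct points $(\bar x_k,0,0,0)$. They have the same objective value, so none is the unique minimizer of $f$ on the box. By (a), no iterate is the minimizer either. Compactness now gives (c). □

In both cycles below, the first $m$ coordinates of $\gamma_k(t)$ are
$$\max\{1-t,0\}\,e_k+\min\{t,2\}\,e_{k+1},$$
and on each arc some other coordinate moves to a bound, which it reaches before $t=1$. **These two facts imply (C3).** For $t>1$, the first $m$ coordinates do not sum to one. For $0<t<1$, the only point of $\mathcal A$ with these coordinates is $(1-t)\bar x_k+t\bar x_{k+1}$. The coordinate that arrives early distinguishes $\gamma_k(t)$ from that point.

It suffices to prove Theorem 4.1 for $\sigma=\infty$. Multiplying $f$ by a large constant preserves the iterates and coefficients, and brings the finitely many stepsizes below any given $\sigma$.

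*Proof of Theorem 4.1 for $J=(-\nu,1)$.* Take $m=3$ and $\bar n=6$. For small $\epsilon>0$ put $\mu_0=\mu_2=\epsilon$, $\mu_1=\epsilon-1$ and $\delta=\epsilon(1-\epsilon)$, so that
$$\beta_0=\beta_2=-\delta,\qquad\beta_1=(1-\epsilon)(2-\epsilon).$$
With $\lambda=6$, the remaining equations of (C4) are linear in $A_k=1/\alpha_k$. At $\epsilon=0$ they read
$$2A_0+A_2=4A_0+A_1=A_1+A_2=6 .$$
This system is nonsingular, so (C4) holds with $(\alpha_0,\alpha_1,\alpha_2)\to(1,\frac12,\frac14)$ as $\epsilon\to0$.

Let $X=[0,2]^3\times[0,6]\times[0,1]\times[0,\delta^4]$. The data are given below, with $N_0,N_1,N_2>0$ still to be chosen.

| $k$ | $\bar x_k$ | $\alpha_k\bar d_k$ |
|---|---|---|
| 0 | $(1,0,0,0,0,\delta^4)$ | $(-1,\ 1,\ -N_0,\ 5,\ 155,\ -\alpha_0/\delta)$ |
| 1 | $(0,1,0,5,1,0)$ | $(-N_1,\ -1,\ 1,\ 2,\ 0,\ -4\alpha_1/\delta^3)$ |
| 2 | $(0,0,1,6,1,0)$ | $(1,\ -N_2,\ -1,\ -7,\ -2,\ 2\alpha_2/\delta^2)$ |

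Then $\gamma_k(1)=\bar x_{k+1}$. On each arc the fourth or fifth coordinate arrives early at a bound, so (C3) holds.

The sixth components of $\bar g_0,\bar g_1,\bar g_2$ are $-1/\delta$, $O(\delta^{-3})$ and $2/\delta^2$. They contribute only $O(\delta)$ to $V$. As $\epsilon\to0$, the first five components tend to
$$(1,-1,N_0,-5,-155),\qquad 2(N_1-1,\,2,\,-N_0-1,\,3,\,155),\qquad(-4,4N_2,4,28,8).$$
The conditions $V_{01}=V_{10}$, $V_{12}=V_{21}$ and $V_{20}=V_{02}$ thus form a linear system for the $N_k$, whose limit is
$$182=346-2N_1,\qquad 2N_0=32-4N_2,\qquad184=186-N_0 .$$
The limit system is nonsingular. We can therefore make $V$ exactly symmetric, with $(N_0,N_1,N_2)\to(2,82,7)$. For $c=(c_0,-c_0-c_2,c_2)$, the form $c^TVc$ tends to $-364c_0^2-4c_0c_2-8c_2^2$, which is negative definite. This proves (C1) for small $\epsilon$.

The slopes in (C2) behave as follows as $\epsilon\to0$.

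| $k$ | $\bar g_k^T\gamma_k'(0+)$ | $\bar g_{k+1}^T\gamma_k'(1-)$ | $\bar g_{k+1}^T\gamma_k'(1+)$ |
|---|---|---|---|
| 0 | $\alpha_0\delta^{-2}+O(1)$ | $-128+o(1)$ | $34+o(1)$ |
| 1 | $2+o(1)$ | $-24+o(1)$ | $4+o(1)$ |
| 2 | $4\alpha_2\delta^{-4}+O(1)$ | $-1+o(1)$ | $1+o(1)$ |

Hence (C2) holds.

The vectors $h_0=(6,2,3)$, $h_1=(1,5,11)$ and $h_2=(3,8,5)$ are linearly independent, with squared lengths $49,147,98$. They fit the limiting coefficients $(\beta_0,\beta_1,\beta_2)=(0,2,0)$. For small $\epsilon$, keep these lengths and prescribe
$$h_k^Th_{k-1}=\|h_k\|^2-\beta_k\|h_{k-1}\|^2 .$$
This is a small change of a positive definite Gram matrix, so nearby independent vectors realize it. This gives (C5).

Suppose that $\delta<1/72$ and all $a_k'$ lie in $[\frac12,12]$. Induction in (4.1) gives $0<\zeta_k\le36$ for $k\equiv1\pmod3$, and $0<\zeta_k\le12$ otherwise. So (C6) holds with $\ell=3$.

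Finally, the ratios $\beta_k\|h_{k-1}\|^2/\|h_k\|^2$ tend to $0,\frac23,0$ for $k=0,1,2$. Lemma 4.3 gives the required example in dimension $6+3+3+4=16$. □

*Proof of Theorem 4.1 for $J=(1,1+\nu)$.* Fix a small $b$ with $0<b<\min\{\nu,1/300\}$, and put $\beta_k=\beta=1+b$ and $\alpha_k=1$. Let $m$ be a large even integer, $\phi=\pi/m$ and $W_k=S(\cos2k\phi,\sin2k\phi)$. In the box $X=[0,2]^m\times[0,5]^m\times[-2S,2S]^2$ define
$$\bar x_k=(e_k,\ \ 4e_k+e_{k-1},\ \ W_k),$$
$$\bar d_k=\Big(e_{k+1}-e_k-\sum_{j\bmod m}N_je_{k-j},\ \ 4e_{k+1}-3e_k-2e_{k-1},\ \ W_{k+1}-W_k\Big).$$
We will choose $S>0$, $N_0=N_{-1}=0$, and $N_j\ge10$ for all other $j$. Then $\gamma_k(1)=\bar x_{k+1}$. Coordinate $k-1$ of the second block reaches zero at $t=\frac12$, so (C3) holds.

The product $\bar d_k^T\bar x_l$ depends only on $k-l$ modulo $m$. With $\phi_j=(2j+1)\phi$,
$$\bar d_j^T\bar x_0=C_j-N_j-2S^2\sin\phi\,\sin\phi_j,\tag{4.3}$$
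where $(C_{-2},C_{-1},C_0,C_1)=(4,14,-15,-8)$ and the other $C_j$ vanish.

Let $H_j=\frac12\beta^{j-m}$ for $0\le j<m$, extended periodically. Put
$$F_j=C_j-H_j,\qquad\rho_\pm=\tfrac12(F_{-1}\pm F_0),\qquad T=\frac{2+b}{b}\tan\phi .$$
Note that $|F_j|\le16$ and $|\rho_\pm|\le16$. Define $N_j$ and $S$ by
$$N_j=6m^2(\cos\phi-\cos\phi_j)+F_j-\rho_++\rho_-\frac{\sin\phi_j}{\sin\phi},\qquad 2S^2\sin^2\phi=6m^2T\sin\phi-\rho_- .$$
As $m\to\infty$, $6m^2T\sin\phi\to6\pi^2(2+b)/b>16$, so $S>0$ is well defined for large $m$.

Substitution gives $N_0=N_{-1}=0$. For every other $j$, $\phi_j\equiv\pm i\phi\pmod{2\pi}$ for an odd integer $i$ with $3\le i\le m-1$. Then $|\sin i\phi|\le i\sin\phi$, and
$$\cos\phi-\cos i\phi=2\sin\tfrac{(i+1)\phi}2\,\sin\tfrac{(i-1)\phi}2\ge\frac{2(i^2-1)}{m^2}\ge\frac{5i}{m^2}.$$
Hence $N_j\ge30i-32-16i\ge10$, as required.

With these choices, (4.3) becomes
$$\bar d_j^T\bar x_0=H_j+6m^2(\cos\phi_j-T\sin\phi_j)+\text{const}.$$
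Expand $\bar g_j^T\bar x_0=\beta\bar d_{j-1}^T\bar x_0-\bar d_j^T\bar x_0$ by the addition formulas. The coefficient of $\sin2j\phi$ is $6m^2((2+b)\sin\phi-Tb\cos\phi)=0$. Also $\beta H_{j-1}-H_j=0$ unless $j\equiv0\pmod m$. Therefore
$$V_{kl}=\kappa\big(1-\cos2(k-l)\phi\big)+\kappa'\qquad(k\ne l),$$
where
$$\kappa=6m^2\big(b\cos\phi+(2+b)T\sin\phi\big)>0,\qquad\kappa'=\tfrac12(1-\beta^{-m})>0 .$$
The matrix $(\cos2(k-l)\phi)_{k,l}$ is positive semidefinite. So $c^TVc\le-\kappa'\|c\|^2$ when $\sum c_k=0$, which proves (C1).

As $m\to\infty$, $V_{01}\to12\pi^2b+\frac12<1$. Fix $m$ so large that $V_{01}<1$. With $\bar s_k=\bar x_{k+1}-\bar x_k$, we have
$$\gamma_k'(0+)=\bar s_k-(0,e_{k-1},0),\qquad\gamma_k'(1-)=\bar s_k+(0,e_{k-1},0),\qquad\gamma_k'(1+)=\gamma_k'(1-)+(e_k,0,0).$$
The three slopes in (C2) are therefore
$$3\beta-2-V_{01}>0,\qquad V_{01}-2\beta<0,\qquad V_{01}+N_1-3\beta>0 .$$

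For (C4), let every $\mu_k$ be the root of $\mu(\mu-1)=\beta$ in $(-1,0)$. For (C5), use the positive definite circulant Gram matrix with $1$ on the diagonal, $-b$ at cyclically adjacent indices, and zeros elsewhere.

For (C6), let $h_k$ alternate between vectors $h_0,h_1\in R^2$ of equal length with $h_0^Th_1=-b\|h_0\|^2$. For small $b$ they can be taken close to $(2,1)$ and $(-1,2)$. In (4.1) we have $\zeta_k=\beta^k\sum_{j\le k}\beta^{-j}a_j'$. These sums are positive if $a'_{2j}>0$ and $a'_{2j}+a'_{2j+1}/\beta>0$ for all $j$. Both inequalities hold near each coordinate sequence of $(h_k)$ and near the constant sequence $1$. This proves (C6).

Since $\beta_k\|h_{k-1}\|^2/\|h_k\|^2=1+b\in J$, Lemma 4.3 completes the proof. □

**Corollary 4.4.** *Fix $\sigma\in(0,\infty]$, $\underline\theta\in[-\infty,0]$ and $\overline\theta\in[1,\infty]$. Let $\beta_k$ be $\beta_k^{PRP}$ truncated to $[\underline\theta\beta_k^{FR},\overline\theta\beta_k^{FR}]$. Algorithm 1 with exact search converges to the minimizer, for every strictly convex quadratic on a box and every initial point, if and only if $\underline\theta=0$ and $\overline\theta=1$.*

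*Proof.* Theorem 3.1 gives sufficiency. If $\underline\theta<0$ or $\overline\theta>1$, one of the two intervals $J$ lies in $[\underline\theta,\overline\theta]$ for small $\nu$. The truncation is then never active in the corresponding run of Theorem 4.1. □

**Remark 4.5.** The choices $[\underline\theta,\overline\theta]=[0,\infty]$ and $[-1,1]$ give PRP+ and the Gilbert–Nocedal truncation, so both can fail. Moreover,
$$\beta_k^{PRP}/\beta_k^{FR}=1-g_k^Tg_{k-1}/\|g_k\|^2 .$$
Hence Powell's restart test $|g_k^Tg_{k-1}|\ge\nu\|g_k\|^2$ from [10] is never triggered in the example for $J=(1,1+\nu)$.

## 5 Conclusions

The classical convergence theorem for PRP with exact line search does not extend to the projected iteration, even for strictly convex quadratics on boxes. Zhou's theorem [15] applies to our examples, so his non-descent search succeeds where global minimization along the arc fails. Truncation to $[0,\beta_k^{FR}]$ restores convergence under the hypotheses of Theorem 3.1, and this interval is maximal in the sense of Corollary 4.4.

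Our examples use specially chosen data, and every arc after the first rises before it descends to its global minimum. We have not determined whether failure can persist under arbitrary small perturbations of the data, or whether it can occur when the search stops at the first local minimizer.

## References

[1] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[2] P.H. Calamai and J.J. Moré, Projected gradient methods for linearly constrained problems, *Math. Program.* 39 (1987) 93–116.

[3] M.W. Ferry, P.E. Gill, E. Wong and M. Zhang, Projected-search methods for bound-constrained optimization, arXiv:2110.08359, 2021.

[4] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992) 21–42.

[5] W.W. Hager and S. Park, The gradient projection method with exact line search, *J. Global Optim.* 30 (2004) 103–118.

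[6] S. Hamana and Y. Narushima, Proximal nonlinear conjugate gradient methods for composite optimization, arXiv:2604.11150, 2026.

[7] Y.F. Hu and C. Storey, Global convergence result for conjugate gradient methods, *J. Optim. Theory Appl.* 71 (1991) 399–405.

[8] M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone and D. Scuppa, Projected gradient methods with momentum, arXiv:2601.16683, 2026.

[9] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Fr. Inform. Rech. Oper.* 16 (1969) 35–43.

[10] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977) 241–254.

[11] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[12] A. Schwartz and E. Polak, Family of projected descent methods for optimization problems with simple bounds, *J. Optim. Theory Appl.* 92 (1997) 1–31.

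[13] D. Touati-Ahmed and C. Storey, Efficient hybrid conjugate gradient techniques, *J. Optim. Theory Appl.* 64 (1990) 379–397.

[14] N. Xiu, C. Wang and L. Kong, A note on the gradient projection method with exact stepsize rule, *J. Comput. Math.* 25 (2007) 221–230.

[15] W. Zhou, A projected PRP method for optimization with convex constraint, *Pacific J. Optim.* 17 (2021) 47–55.
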